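# Tail Isolation without Traffic Information in Networks with I.I.D. Heavy-Tailed Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a scheduler can protect flows from one another's heavy-tailed bursts without knowing, or learning, which flows are heavy. We consider multi-hop networks with i.i.d. time-varying channels. Arrivals are i.i.d. over slots, vanish with positive probability, have a finite moment of some order above one, and have rates in the interior of the capacity region.

We show that one policy, windowed back-pressure, stabilizes every such system and isolates every flow. It uses no statistics and keeps one extra counter per flow. Each light-tailed flow has an exponentially decaying backlog tail, and each flow has exactly the finite backlog moments that it would have on a dedicated link. For a heavy flow that is independent of the others and has an intermediate-regularly varying integrated tail, we find the exact backlog asymptotics. The constant is the best possible for any policy that does not pass this flow's tail on to the others.

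In single-hop networks, queue lengths alone suffice for the moment result: one can run max-weight on the queue lengths modulo a slowly growing power of two. No monotone queue length policy has this property, even with two queues. If bursts are replaced by heavy-tailed on periods, no non-learning policy protects the light flow.

## I. Introduction

Flows that share capacity can also come to share their burstiness. Jagannathan, Markakis, Modiano and Tsitsiklis [1] made this precise for one heavy-tailed and one light-tailed queue at a common server. Max-weight scheduling [2] gives the light queue the worst tail coefficient of any non-idling policy, and every max-weight-α policy leaves it heavy-tailed. Their log-max-weight policy compares the light queue with the logarithm of the heavy queue, and this restores an exponential tail. They proposed general networks and time-varying channels as the next problems.

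This remedy gives up a central attraction of max-weight, which needs no information about the traffic. Log-max-weight must be told which flow is heavy. The same is true of the later results on two queues with random connectivity [3] and on response times [4]. The α-weighted policies for single-hop and multi-hop networks [5], [6] choose their exponents from the moments of the inputs. For plain max-weight, the spread of delay instability is characterized in [7].

Some approaches avoid such labels. Generalized processor sharing protects a light flow whose weight exceeds its rate [8], so it needs rate information. Last-in-first-out service [9] and time-averaged gradients [10] have been used to obtain finite mean delays. For Poisson arrivals of bursts and a fixed capacity set, insensitive allocations [11] separate the flows through a product form, and they can be emulated in switched networks [12]. A scheduler could also estimate the rates forever and converge to a static reservation. Wierman and Zwart [13] showed, for a related problem, that such learning can be unavoidable.

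The question left by this work is whether *a single non-learning, throughput optimal policy can protect all flows in a general network*. We show that it can, under the assumptions of Sections II and III-A. The policy, windowed back-pressure (WBP), admits a burst if it fits comfortably into a slowly growing window, and holds it at the source otherwise. It has three properties.

1. The backlog of each flow is at most that of a dedicated queue fed by this flow alone, plus a remainder with a nearly exponential tail. Hence every flow has the best possible tail coefficient (Theorem 3).
2. Every light-tailed flow has a light-tailed backlog (Theorem 3).
3. A heavy flow that is independent of the others and has a sufficiently regular tail behaves as if it owned all the spare capacity. The constant in its tail is optimal among policies, even fully informed ones, that shield the other flows from it (Theorems 4 and 5).

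To our knowledge, no earlier non-learning policy achieves even the second property in this generality without traffic information.

We then ask what can be done with queue lengths alone. No monotone policy, and hence no policy of the kinds studied in [1], protects the light flow under both labelings of two queues (Theorem 1). The obstacle turns out to be monotonicity. In single-hop networks, max-weight applied to the *residues* of the queue lengths gives every flow its optimal tail coefficient (Theorem 6). Finally, independence over time cannot simply be dropped (Theorem 2).

Several ingredients are borrowed. Back-pressure is from [2], source reservoirs are standard in flow control [14], and the norm is used as a Lyapunov function in [15]. The idea of letting a large backlog act only through a slowly growing function is from [1]. Theorem 5 is a reduced-load equivalence in the sense of [16], and its proof follows the single-big-jump method of [17].

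Sections II and III give the model and preliminaries, and Section IV gives the negative results. Sections V and VI analyze WBP. Section VII treats queue length policies, and Section VIII concludes.

## II. System Model

Time is slotted. There are $N$ flows and $d\ge N$ queues, each belonging to one flow. Queue $i\le N$ is the source queue of flow $i$. We regard $\mathbb R^N$ as a subspace of $\mathbb R^d$ by padding with zeros. A link leads from a queue to another queue of the same flow, or to that flow's destination.

The channel states $\omega(t)$ are i.i.d. on a finite set, each state has positive probability, and $\omega(t)$ is observed at the start of slot $t$. The scheduler then chooses a schedule $\sigma\in\mathcal S(\omega(t))$, which lists the number of packets sent on each link. Each $\mathcal S(\omega)$ is a finite nonempty set of nonnegative integer vectors, closed under decreasing components. We assume that every queue has a path to its destination along links that are each usable in some channel state.

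Let $m$ be the largest total number of packets moved by any schedule, and let $D(\sigma)\in\mathbb Z^d$ be the vector of net outflows. A schedule is *feasible for* $x$ if it takes at most $x_v$ packets out of each queue $v$. The capacity region is

$$\Lambda=\{\lambda\in\mathbb R_+^N:\lambda\le y\text{ for some }y\in\Gamma\},\qquad \Gamma=\sum_\omega \mathbb P\{\omega\}\,\mathrm{conv}\,D(\mathcal S(\omega)).$$

A burst of $A_i(t)$ packets of flow $i$ arrives at the end of slot $t$. The backlog $Q_i(t)$ counts all packets of flow $i$ present at the start of slot $t$, including any held at the source.

A policy is *blind* if it depends on neither the arrival distribution nor the channel probabilities. It is *non-learning* if it starts afresh whenever the system is empty. Stability means positive recurrence. Steady-state quantities refer to time $0$ in a stationary version indexed by $\mathbb Z$.

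## III. Definitions and Mathematical Preliminaries

We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $A_i[s,t)$ for the arrivals in slots $s,\dots,t-1$. The notation $f\gtrsim g$ means $\liminf f/g\ge1$. Positive constants $C,c$ may change from line to line, and depend on neither the state nor the level $b$. Throughout,

$$\ell(x)=\log\log(x+16).$$

On $[0,\infty)$ this function is concave, 1-Lipschitz and at least 1.

### A. Assumptions on the arrival processes

The following are in force everywhere except in Theorem 2.

1. The vectors $A(t)\in\mathbb Z_+^N$ are i.i.d. and independent of the channel, and $\mathbb P\{A(t)=0\}>0$.
2. $\mathbb E|A|^{1+\gamma}<\infty$ for some $\gamma\in(0,1]$.
3. The mean $\lambda=\mathbb EA$ satisfies $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$.

Different flows may be dependent unless we say otherwise.

### B. Tails and dedicated queues

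As in [1], a nonnegative variable $Y$ is *light-tailed* if $\mathbb Ee^{\theta Y}<\infty$ for some $\theta>0$. Its *tail coefficient* is $\sup\{p:\mathbb EY^p<\infty\}$. The *integrated tail* of flow $i$ is

$$I_i(b)=\mathbb E(A_i-b)^+.$$

We write $I_i\in\mathcal{IR}$ (intermediate-regular variation) if $I_i>0$ and $\lim_{a\downarrow1}\liminf_{b\to\infty} I_i(ab)/I_i(b)=1$. Such a tail is subexponential, dominates some power law, and satisfies $I_i(ab)=O(I_i(b))$ for every $a>0$. The condition holds for all the order-regularly varying inputs considered in [1]; see [18, Lemma 4.2].

For $s>\lambda_i$, define the backlog of flow $i$ on a dedicated link of rate $s$:

$$W_i(s)=\sup_{u\ge0}\big(A_i[-u,0)-su\big).$$

We use two classical results. For every $p>0$, Kiefer and Wolfowitz [19] showed that

$$\mathbb EW_i(s)^p<\infty\iff \mathbb EA_i^{p+1}<\infty.\tag{1}$$

If $I_i\in\mathcal{IR}$, Veraverbeke's theorem [20] gives

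$$\mathbb P\{W_i(s)>b\}\sim I_i(b)/(s-\lambda_i).\tag{2}$$

### C. Spare capacity

Define

$$\epsilon^*=\max\{\epsilon:\lambda+\epsilon\mathbf 1\in\Lambda\},\qquad r_i=\max\{r:\lambda+re_i\in\Lambda\}.$$

Thus $r_i$ is the excess rate available to flow $i$ when every other flow receives just its mean rate. We have $0<\epsilon^*\le r_i\le m-\lambda_i$ and $|\lambda|\le m$. For $x\in\mathbb R_+^d$, put

$$G(x)=\mathbb E\max_{\sigma\in\mathcal S(\omega)}x\cdot D(\sigma)-x\cdot\lambda=\max_{y\in\Gamma}x\cdot(y-\lambda).$$

This function is Lipschitz and positively homogeneous.

**Lemma 1.** *(a) We have $G(x)\ge\epsilon^*\sum_{i\le N}x_i$ and $G(x)\ge r_ix_i$. Also, $G(x)\ge\epsilon_0\|x\|$ for some $\epsilon_0>0$.*

*(b) For each flow $i$ there is an $x\ge0$ with $x_i=1$ and $G(x)=r_i$.*

*Proof:* The first two bounds follow from the definitions. Let $p_0=\min_\omega\mathbb P\{\omega\}$. Averaging one-packet schedules along a path from queue $v$ to its destination shows that $(p_0/d)e_v\in\Gamma$. Hence

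$$G(x)\ge(p_0/d)x_v-x\cdot\lambda\ge(p_0/d)x_v-(m/\epsilon^*)G(x),$$

which gives the third bound. Part (b) is linear programming duality for the problem of maximizing $y_i-\lambda_i$ over $y\in\Gamma$, subject to $y_v\ge\lambda_v$ for $v\ne i$. ∎

### D. A sufficient condition for isolation

Consider a policy under which the system is a Markov chain with finitely many states for each value of $|Q|$. Suppose that there is a single empty state, reachable from every state. We restrict the chain to the states reachable from the empty state.

**Definition 1.** The policy *guarantees excess rate* $\delta>0$ if there are a constant $C_*$ and, for each state, an integer frame length $1\le T\le C_*\ell(|Q|)$ with the following property. Starting from that state,

$$\mathbb E[Q_i(T)-Q_i(0)]\le-\delta T$$

for every flow with $Q_i\ge C_*\ell(|Q|)$. We call such a flow *long*.

**Proposition 1.** *If a policy guarantees excess rate $\delta$, then it is stable and $\mathbb E|Q|^\gamma<\infty$. Moreover, for every $\delta'\in(0,\delta)$ and every flow $i$, in steady state,*

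$$W_i(m)\le Q_i\le W_i(\lambda_i+\delta')+Z_i,\qquad \mathbb P\{Z_i>b\}\le Ce^{-cb/\log b}\quad(b\ge2).\tag{3}$$

*Consequently, for every $p>0$,*

$$\mathbb EQ_i^p<\infty\iff\mathbb EA_i^{p+1}<\infty.\tag{4}$$

The proof is in the Appendix. The lower bound in (3) holds under every policy, so (4) cannot be improved.

## IV. Limits of Blind Scheduling

In this section, two queues share a server of unit rate, as in [1].

### A. Monotone policies

A queue length policy serves queue $i$ with probability $s_i(Q_1,Q_2)$. It is *monotone* if $s_i$ is nondecreasing in $Q_i$ and nonincreasing in the other queue length. Priority, max-weight-α and log-max-weight are all monotone.

**Theorem 1.** *For every monotone policy, the queues can be labeled $L$ and $H$ so that the following holds. Let $L$ receive Bernoulli$(3/4)$ arrivals, and let $H$ receive independent arrivals whose tail is regularly varying with index $C_H>1$. Then every stationary distribution has $\mathbb EQ_L^p=\infty$ for all $p>C_H-1$.*

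*Proof:* For one of the queues, which we label $L$, we have $s_L(n,n)\le1/2$ for infinitely many $n$. For such $n$, monotonicity gives $s_L\le1/2$ whenever $Q_L\le n\le Q_H$. Implement the policy by serving $L$ when $U_t\le s_L$, where the $U_t$ are i.i.d. uniform.

Suppose that $A_H(-u)>2n$ for some $u\in[n/4,n/2]$. Then $Q_H\ge n$ throughout $(-u,0]$. If $Q_L$ exceeds $n$ in this interval, then $Q_L(0)\ge n/2$. Otherwise,

$$Q_L(0)\ge\sum_{t=-u+1}^{-1}\big(A_L(t)-\mathbf 1\{U_t\le1/2\}\big).$$

These sums are independent of the arrivals to $H$. With probability tending to one, they exceed $n/20$ for all $u\ge n/4$. Hence $\mathbb P\{Q_L>n/20\}\ge cn\,\mathbb P\{A_H>2n\}$ for infinitely many $n$, which proves the claim. ∎

### B. Sources with long on periods

An *on-off source* alternates between independent off and on periods. Off periods are geometric and carry no traffic. On periods have a regularly varying tail of index $C_H>1$ and carry Bernoulli$(3/4)$ traffic. The mean rate of such a source can be arbitrarily small.

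**Theorem 2.** *For every non-learning policy, the queues can be labeled $L$ and $H$ so that the following holds. Let $L$ receive Bernoulli$(3/4)$ arrivals, and let $H$ be fed by an independent on-off source. In any stationary regime in which the system is empty with positive probability, $\mathbb EQ_L^p=\infty$ for all $p>C_H-1$.*

*Proof:* Let $\tilde Q$ be the system started empty, with independent Bernoulli$(3/4)$ inputs at both queues. For large $n$ and all $t\ge n$, we have $\mathbb P\{|\tilde Q(t)|>n/3\}\ge1/2$. So one queue, which we label $L$, satisfies

$$\sum_{t=n}^{2n-1}\mathbb P\{\tilde Q_L(t)>n/6\}\ge n/4$$

for infinitely many $n$.

In the stationary regime, an empty system can stay empty until the next on period begins. Thus there is a probability $c>0$ that a given slot starts an on period with the system empty. During that period the system evolves as $\tilde Q$. The events that an on period starts at $-t$ and lasts more than $2n$ slots are disjoint for $n\le t<2n$. Therefore

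$$\mathbb P\{Q_L>n/6\}\ge(cn/4)\,\mathbb P\{\text{on period}>2n\}$$

for infinitely many $n$. ∎

## V. Queue Length Asymptotics for Windowed Back-Pressure

We return to the general network. Each flow has a *reservoir* at its source, holding $R_i$ packets. The packets admitted to the queues form a vector $X\in\mathbb Z_+^d$. At the start of each slot, the policy computes a *window* and a *headroom*:

$$K=8Nm+\ell(|R|),\qquad g=K-\|X\|.$$

Using these values, it takes three steps.

1. **Schedule.** Among the schedules in $\mathcal S(\omega)$ that are feasible for $X$, choose one minimizing $\|X-D(\sigma)\|$. Break ties by minimizing the resulting total hop distance of the packets to their destinations, and then by a fixed rule.
2. **Release.** If $g\ge K/2$, move $F_i=\min(R_i,m)$ packets from each reservoir to its source queue. Otherwise set $F=0$.
3. **Admit.** If $A_i\le g/(2N)$, the new burst of flow $i$ joins its source queue. Otherwise the whole burst joins the reservoir.

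Step 1 is back-pressure, up to a bounded change in the weight of each schedule. The policy is blind and non-learning.

**Theorem 3.** *Under the assumptions of Section III-A, WBP is stable, and the following hold for every flow $i$.*

1. *The bounds (3) hold for every $\delta'\in(0,\epsilon^*)$, and so does (4). In particular, if $A_i$ has tail coefficient $C_i$, then $Q_i$ has tail coefficient $C_i-1$.*
2. *If $A_i$ is light-tailed, then $Q_i$ is light-tailed.*

The proof occupies the rest of this section. In one-slot computations, a prime marks the next value, and expectations are conditional on the current state. Terms written $o(1)$ vanish as $|R|\to\infty$, or equivalently as $K\to\infty$, uniformly in the rest of the state.

### A. The admitted traffic

Let $O_i=A_i\mathbf 1\{A_i>g/(2N)\}$ be the traffic diverted to reservoir $i$. Then

$$\xi:=X'-X=-D(\sigma)+F+A-O,\qquad R'=R-F+O.$$

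**Lemma 2.** *Starting from the empty state, $\|X\|\le K$ at all times. The empty state is reachable from every state.*

*Proof:* Scheduling cannot increase the norm, so $\|X'\|\le K-g/2+|F|$. If $F=0$, this is at most $K\le K'$. Otherwise $g\ge K/2$, and

$$\|X'\|\le3K/4+Nm\le K-Nm\le K'.$$

For the second claim, consider a slot without arrivals. If $X=0$ and $R\ne0$, then $|R|$ falls. If $X\ne0$, take a nonempty queue nearest to its destination. With positive probability, one of its packets can advance along a shortest path. It enters an empty queue or leaves the network, so this move lowers the total distance and does not raise the norm.

Thus, in every nonempty state, the triple $(|R|,\|X\|^2,\text{total distance})$ decreases lexicographically with positive probability. It cannot decrease forever. ∎

In particular, $Q_i\le R_i+\sqrt d\,K$. Put

$$m_1=(N+2)m,\qquad\zeta=m_1+|A|,\qquad\varphi(y)=\mathbb E[\zeta\min(1,\zeta/y)].$$

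Then $\varphi(y)\downarrow0$ as $y\to\infty$. The admission rule gives

$$\|\xi\|\le\min(\zeta,\ m_1+g/2),\qquad \mathbb E\|\xi\|^2\le y\varphi(y)\quad\text{for }y\ge m_1+g/2.\tag{5}$$

The choice $y=K$ is always allowed. Write $\Delta=\|X'\|-\|X\|$ and $\hat X=X/\|X\|$.

**Lemma 3.** *If $\|X\|\ge K/4$, then $\mathbb E\Delta\le-G(\hat X)+\hat X\cdot F+o(1)$.*

*Proof:* Take a schedule maximizing $X\cdot D$ over $\mathcal S(\omega)$, and cancel its transmissions out of queues holding fewer than $m$ packets. The result is feasible for $X$, and its weight has fallen by at most $m^2$. Since $\|D\|\le2m$, comparison with this schedule shows that the schedule $\sigma$ of Step 1 satisfies

$$X\cdot D(\sigma)\ge\max_{\mathcal S(\omega)}X\cdot D-3m^2.$$

Now use $\Delta\le\hat X\cdot\xi+\|\xi\|^2/(2\|X\|)$, the inequality $\hat X\cdot O\ge0$, and (5). The error is at most $12m^2/K+2\varphi(K)$. ∎

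### B. Draining the reservoirs

Define

$$\tau=\min\Big(\frac{\max_jF_j}{\epsilon^*},\ \sum_j\frac{F_j}{r_j}\Big).$$

This bounds the time that the spare capacity needs to carry the released packets. The next proposition says that, while some reservoir is large, the policy releases almost one slot's worth of such work per slot.

**Proposition 2.** *For each $\eta\in(0,1)$ there are a level $b_0\ge m$ and a function $\chi$ of the state, with $0\le\chi\le CK$, such that whenever $\max_jR_j\ge b_0$,*

$$\chi'-\chi+|O|/\epsilon^*\le\tau-1+\eta+\mu.\tag{6}$$

*Here $\mu$ has conditional mean zero and $|\mu|\le C\zeta$.*

*Proof:* Let $z=\|X\|-K/2$. For $s\ge1$, let $h$ vanish on $(-\infty,-s]$ and have derivative $\dot h(z)=\min(1,(1+z/s)^+)$. Note that $0\le h(z)\le(z+s)^+$. Set

$$\chi=\chi_1+\beta\chi_2,\qquad\chi_1=\frac{h(z)}{G(\hat X)},\qquad\chi_2=\frac{(z^+)^2}{K},$$

with $\chi_1=0$ when $X=0$. The constants $s$ and $\beta$ are chosen below.

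For fixed $X$, the function $\chi$ is nonincreasing in $K$, and it is Lipschitz on $K\ge\|X\|$, uniformly in $X$. Since $K'\ge K-o(1)$, we may hold $K$ fixed during the slot at a cost of $o(1)$. We do so, and assume $K\ge8s$.

*The term $\chi_1$.* Suppose first that $\|X\|\ge K/4$. Then

$$\chi_1'-\chi_1=\frac{h(z+\Delta)-h(z)}{G(\hat X)}+h(z+\Delta)\Big(\frac1{G(\hat X')}-\frac1{G(\hat X)}\Big).$$

The first numerator is at most $\dot h(z)\Delta+\zeta\min(1,\zeta/s)$. Since $\|\hat X'-\hat X\|\le8\|\xi\|/K$, the second term has absolute value at most $C(s+z^++\|\xi\|)\|\xi\|/K$. Lemma 1 gives $\hat X\cdot F/G(\hat X)\le\tau$. Hence Lemma 3 and (5) yield

$$\mathbb E[\chi_1'-\chi_1]\le\dot h(z)(\tau-1)+\varphi(s)/\epsilon_0+C_0z^+/K+o(1),$$

where $C_0$ depends on neither $s$ nor $\beta$.

If $z>0$, then $\dot h(z)=1$. If $z\le0$, then some $F_j$ equals $m$, so $\tau\ge1$. In both cases,

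$$\mathbb E[\chi_1'-\chi_1]\le\tau-1+\varphi(s)/\epsilon_0+C_0z^+/K+o(1).\tag{7}$$

If instead $\|X\|<K/4$, then $\tau\ge1$, $\chi_1=0$ and $\chi_1'\le(\zeta-K/8)^+/\epsilon_0$. So (7) holds in this case too.

*The term $\chi_2$.* We have $((z+\Delta)^+)^2\le(z^+)^2+2z^+\Delta+\Delta^2$, and $F=0$ when $z>0$. By Lemma 3 and (5),

$$\mathbb E[\chi_2'-\chi_2]\le-\epsilon_0z^+/K+o(1).\tag{8}$$

*The diverted traffic.* If $z<K/4$, then $g>K/4$ and $\mathbb E|O|=o(1)$. Therefore, in all cases,

$$\mathbb E|O|\le4|\lambda|z^+/K+o(1).\tag{9}$$

Choose $s$ so that $\varphi(s)/\epsilon_0\le\eta/2$, and put $\beta=(C_0+4|\lambda|/\epsilon^*)/\epsilon_0$. Let $J$ be the left side of (6) with $K$ held fixed. Then (7)–(9) give $\mathbb EJ\le\tau-1+\eta/2+o(1)$.

The pointwise bounds above, together with $\|X\|,\|X'\|,\|\xi\|\le K$, also give $|J|\le C\zeta$. Take $\mu=J-\mathbb EJ$ and $b_0$ large. ∎

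*Proof of stability and of Theorem 3, part 1:* Use the frame length $T=\lceil\nu K\rceil$, where $\nu$ is a constant. If $C_*$ is large enough, a long flow has $R_i\ge b_0+mT$. Throughout the frame we then have $R_i\ge b_0$ and $\tau\le F_i/\epsilon^*$. Summing (6) gives

$$\mathbb E[R_i(T)-R_i(0)]\le-(1-\eta)\epsilon^*T+CK.$$

Concavity of $\ell$ and the bound $|R|\ge|\lambda|T$ give $\mathbb EK(T)\le K+1$. Hence

$$\mathbb E[Q_i(T)-Q_i(0)]\le-(1-\eta)\epsilon^*T+CK,$$

with $C$ independent of $\nu$. Taking $\eta$ small and then $\nu$ large, we see that WBP guarantees every excess rate $\delta<\epsilon^*$. Proposition 1 applies. ∎

### C. Light-tailed flows

The remainder in (3) is not quite exponential, so part 2 needs a different argument. A burst of size comparable to $K$ can suspend releases for about $K$ slots. However, it cannot hold the headroom near zero for long, because the admitted traffic has negative drift. As a result, it forces only a few light packets into their reservoir. The following proof makes this precise with an exponent that does not depend on $K$.

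*Proof of Theorem 3, part 2:* Choose $g_0\ge2m_1$ with $\varphi(g_0)\le\epsilon_0/8$. Then choose $\theta>0$ so that

$$\mathbb E\big[(2NA_i+g_0)(e^{\theta A_i}-1)\big]\le\epsilon_0/8.\tag{10}$$

Let $y=g+g_0$, and define

$$V=e^{\theta R_i}/y.$$

*Case (i): $\|X\|>K/2$.* Here $F=0$ and $K'\ge K$, so $y'\ge y-\Delta$. By (5), $|\Delta|\le y/2$. Thus $y/y'\le2$, and

$$\frac{V'}V\le1+\frac\Delta y+\frac{2\Delta^2}{y^2}+2(e^{\theta O_i}-1).$$

Now $O_i>0$ only if $y<2NA_i+g_0$. By (10), the last term therefore has mean at most $\epsilon_0/(4y)$. By (5), so does the quadratic term. Lemma 3 then gives, for large $K$,

$$\mathbb EV'\le\Big(1-\frac{\epsilon_0}{4y}\Big)V.$$

*Case (ii): $\|X\|\le K/2$ and $R_i\ge m$.* Here $F_i=m$ and $O_i\le A_i\mathbf 1\{A_i>K/(4N)\}$. Also $y\ge K/2$ and $y'\ge y-Nm-\|\xi\|$. For large $K$, (5) gives

$$y/y'\le\min\big(3,\ 1+6(Nm+\zeta)/K\big).$$

Dominated convergence yields $\mathbb EV'\le(e^{-\theta m}+o(1))V$.

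The window is large whenever $R_i$ is large. So the two cases show that $\mathbb EV'\le(1-c/K)V$ once $R_i$ exceeds a fixed level. Below that level, $V$ and $\mathbb EV'$ are bounded. In every state, therefore,

$$\mathbb E[V'-V]\le-cV/K+C.$$

Sum this over time from the empty state and apply Fatou's lemma. In steady state we obtain $\mathbb E[e^{\theta R_i}/K^2]<\infty$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb Ee^{\theta Q_i/2}\big)^2\le\mathbb E\big[e^{\theta R_i}/K^2\big]\ \mathbb E\big[K^2e^{\theta\sqrt dK}\big].$$

The last factor is finite, because $e^K=C\log(|R|+16)$ and $\mathbb E|Q|^\gamma<\infty$. ∎

*Remark 1:* The split between a reservoir and its source queue is only bookkeeping, so packets may leave the source in order of arrival. Suppose that a light flow follows a single path in this order. If a packet from slot $0$ is still present at time $t$, then $Q_i(t)\ge A_i[1,t)$. Part 2 and a Chernoff bound show that the end-to-end delay of its bursts is also light-tailed.

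## VI. Exact Tail of a Heavy Flow

In this section we fix a flow $i$ whose arrivals are independent of the other flows' arrivals, and we assume $I_i\in\mathcal{IR}$. We write $I=I_i$ and $r=r_i$.

### A. Lower bound

Consider any policy in steady state, including one that knows all the distributions. We say that it *contains* flow $i$ if, for each $j\ne i$,

$$Q_j\le Y_j+Z_j,$$

where $Y_j$ is finite and independent of the arrivals of flow $i$, and $\mathbb P\{Z_j>b\}=o(I(b))$. This holds, for example, if all the other backlogs have tails that are $o(I(b))$. It holds for WBP by (3).

**Theorem 4.** *If flow $i$ is independent of the others and $I_i\in\mathcal{IR}$, then every policy that contains it satisfies*

$$\mathbb P\{Q_i>b\}\gtrsim I_i(b)/r_i.$$

*Proof:* Take $x$ from Lemma 1(b). Consider the packets that arrive in $[-u,0)$ and are delivered before time $0$. Flow $j$ has $n_j\ge A_j[-u,0)-Q_j(0)$ of them. Their transmissions form allowed schedules whose net outflows add up to $(n_1,\dots,n_N)$. Hence

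$$\sum_{j\le N}x_jQ_j(0)\ge\sum_{t=-u}^{-1}\Big(x\cdot A(t)-\max_{\sigma\in\mathcal S(\omega(t))}x\cdot D(\sigma)\Big)=:A_i(-u)+\Sigma_u.$$

The summands are i.i.d. with mean $-r$. The variable $\Sigma_u$ is independent of $A_i(-u)$. As $b\to\infty$, the ratio $(\Sigma_u+ru)/(b+u)$ tends to zero in probability, uniformly in $u$.

Fix $\eta>0$, and condition on $A_i(-u)>(1+3\eta)(b+ru)$. With probability tending to one, uniformly in $u$, we have both

$$\sum_jx_jQ_j>(1+2\eta)b\qquad\text{and}\qquad\sum_{j\ne i}x_jY_j\le\eta b.$$

Then either $Q_i>b$ or $\sum_{j\ne i}x_jZ_j>\eta b$. The latter event has unconditional probability $o(I(b))$. Lemma 6 in the Appendix gives

$$\mathbb P\{Q_i>b\}\gtrsim\frac{I((1+3\eta)b)}{(1+3\eta)r}.$$

Let $\eta\downarrow0$. ∎

### B. Upper bound

**Theorem 5.** *If flow $i$ is independent of the others and $I_i\in\mathcal{IR}$, then under WBP,*

$$\mathbb P\{Q_i>b\}\sim\frac{\mathbb E(A_i-b)^+}{r_i}.$$

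*Proof:* By Theorem 4, only the upper bound remains. Fix $\delta\in(0,\epsilon^*)$, and let $W=W_i(\lambda_i+\delta)$.

For $a>1$, the law of large numbers shows that $\mathbb P\{W>b\mid A_i(-u)>a(b+\delta u)\}\to1$, uniformly in $u$. Apply Lemma 6, let $a\downarrow1$, and compare with (2). This gives

$$\mathbb P\{W>b,\ A_i(-u)\le b+\delta u\text{ for all }u\ge1\}=o(I(b)).$$

We use this at level $b/2$, together with (3). Outside an event of probability $o(I(b))$, the inequality $Q_i>b$ requires that $A_i(-u)>b/2+\delta u$ for some $u$.

Fix $\eta\in(0,1/2)$, and split according to whether this burst exceeds $(1-2\eta)(b+ru)$. Lemma 6 yields

$$\mathbb P\{Q_i>b\}\le\frac{I((1-2\eta)b)}{(1-2\eta)r}+\frac{I(b/2)}{\delta}\,p_b+o(I(b)),\tag{11}$$

where

$$p_b=\sup\big\{\mathbb P\{Q_i(0)>b\mid A_i(-u)=k\}:\ u\ge1,\ k\le(1-2\eta)(b+ru)\big\}.$$

It suffices to prove that $p_b\to0$, and then to let $\eta\downarrow0$ in (11).

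Take $\chi$ and $b_0$ from Proposition 2. Let $\mathcal C$ be the finite set of states with $\max_jR_j<b_0$, and define the workload

$$U=\sum_jR_j/r_j+\chi.$$

Outside $\mathcal C$, (6) gives

$$U'-U\le-1+\eta+\mu.\tag{12}$$

Condition on $A_i(-u)=k$. Below, $o_P(b+u)$ denotes a term whose ratio to $b+u$ tends to zero in probability, uniformly in $u$ and $k$. The conditioning affects neither the state at time $-u$ nor the other arrivals in that slot. Since $\chi\le CK$,

$$U(-u+1)\le k/r+o_P(b+u).$$

Let $\pi$ be the stationary distribution. Started from any state in $\mathcal C$, the chain has $Q_i(t)>b$ with probability at most $\mathbb P\{Q_i>b\}/\min_{\mathcal C}\pi$, for every $t$. By the strong Markov property, the probability that the chain visits $\mathcal C$ during $(-u,0]$ and has $Q_i(0)>b$ tends to zero uniformly.

If there is no such visit, (12) and Lemma 5 give

$$rU(0)\le k-(1-\eta)ru+o_P(b+u)\le(1-\eta)b-\eta(b+ru)+o_P(b+u).$$

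Outside an event of vanishing probability, we then have $rU(0)\le(1-\eta)b$. Since $|R|\le mU$, it follows that $Q_i(0)\le rU(0)+C\ell(mU(0))\le b$ for large $b$. Thus $p_b\to0$. ∎

By (2), flow $i$ has the tail that it would have on a dedicated link of rate $\lambda_i+r_i$. This holds for all such flows at once, although the vector $(\lambda_i+r_i)_i$ usually lies outside $\Lambda$.

In the two-queue system of [1], WBP makes the light queue light-tailed and gives

$$\mathbb P\{Q_H>b\}\sim I_H(b)/(1-\lambda_H-\lambda_L),$$

whichever queue happens to be the heavy one.

## VII. Modular Max-Weight Scheduling

WBP remembers how the packets at each source are divided between the queue and the reservoir. We now remove this memory in single-hop networks, where $d=N$ and $D(\sigma)=\sigma$.

For $q\in\mathbb Z_+^N$, let the *modulus* $M(q)$ be the largest $M\in\{2,4,8,\dots\}$ with $2^{2^M}\le\max_jq_j$. Put $M(q)=1$ if there is no such $M$. Define the *residue* $X=Q\bmod M(Q)$, componentwise. The modular max-weight (MMW) policy has two rules.

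1. If $X\ne0$, use a schedule $\sigma\le X$ in $\mathcal S(\omega)$ that maximizes $X\cdot\sigma$.
2. If $X=0$, choose a queue uniformly at random. Serve one packet from it if it is nonempty and the channel permits, and idle otherwise.

The modulus is nondecreasing in $q$, and each threshold $2^{2^M}$ is a multiple of $M$. The state space is therefore tiled by cubical *cells*, on each of which the modulus equals the side length. The policy drives the state to the lower corner $Q-X$ of its cell, and then tries to step down in a random direction. The direction does not depend on which queue is longest.

**Theorem 6.** *In a single-hop network satisfying the assumptions of Section III-A, MMW is stable. Every flow satisfies (3) for some $\delta'>0$, and satisfies (4). In particular:*

1. *If $A_i$ is light-tailed, then $\mathbb P\{Q_i>b\}\le Ce^{-cb/\log b}$ for $b\ge2$.*
2. *If $I_i\in\mathcal{IR}$, then $\mathbb P\{Q_i>b\}=\Theta(I_i(b))$.*

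We first study the motion inside a cell. When $X\ne0$, put $\tilde X=X-\sigma+A$. Let $p=\mathbb P\{A=0\}\min_\omega\mathbb P\{\omega\}$.

**Lemma 4.** *There are $B,\kappa>0$ and a componentwise nondecreasing function $\psi$, with $\|x\|\le\psi(x)\le\|x\|+B$, such that $\mathbb E\psi(\tilde X)\le\psi(X)-\kappa$ whenever $X\ne0$.*

*Proof:* The chosen schedule has weight within $m^2$ of the unconstrained maximum. Also,

$$\|X+\xi\|-\|X\|\le\hat X\cdot\xi+\min\big(2\|\xi\|,\ \|\xi\|^2/(2\|X\|)\big).$$

Thus the drift of the norm is at most $-\epsilon_0/2$ once $|X|\ge n_0$, for some $n_0$. It is always at most $|\lambda|$.

With probability at least $p$, we have $|\tilde X|\le|X|-1$. So for $\rho=p/2$, the drift of $-\rho^{|X|}$ is at most $-\rho^{|X|}$. Take $\psi(x)=\|x\|+B(1-\rho^{|x|})$, with $B\rho^{n_0}\ge|\lambda|+1$. ∎

When $X\ne0$, we can therefore write

$$\psi(\tilde X)\le\psi(X)-\kappa+\mu,\tag{13}$$

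where $\mu$ has conditional mean zero and $|\mu|\le C(1+|A|)$. Set $\mu=0$ when $X=0$. We call a time at which $X=0$ a *stop*.

*Proof of Theorem 6:* In every nonempty state, $|Q|$ falls with positive probability, so the empty state is reachable. We verify Definition 1. Let $M$ be the initial modulus, and use the frame length $T=\nu M$, where $\nu$ is an integer chosen below.

For $\eta\in(0,1)$, let $\mathcal G$ be the event that all partial sums of $\mu(t)$, and of each $A_j(t)-\lambda_j$, stay within $\eta M$ of zero during the frame. By Lemma 5, $\mathbb P\{\mathcal G\}\to1$ as $M\to\infty$, for fixed $\nu$ and $\eta$. On $\mathcal G$, the queues move by $O(\nu M)$. For large $M$, the modulus then takes at most two values, both in $\{M/2,M,2M\}$.

*Step 1: On $\mathcal G$, any $C_1M$ consecutive slots of the frame contain a stop, with $C_1$ independent of $\nu$ and $\eta$.*

Between stops, the state never falls below the corner of its current cell. So the modulus cannot decrease, and it increases at most once. While it is constant, $X'\le\tilde X$, and (13) gives $\psi(X')\le\psi(X)-\kappa+\mu$. Since $0\le\psi(X)\le2\sqrt NM+B$, the claim follows.

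*Step 2: On $\mathcal G$, for small $\eta$ and large $M$, the states at successive stops are componentwise nonincreasing.*

Let a stop occur at time $t_0$ in state $q$. Suppose first that, at some later time no later than the next stop,

$$Q\ge q,\qquad|Q-q|\le C\eta M.\tag{14}$$

The state is then in the cell of $q$. By (13), $\psi(\tilde X)$ stays below $M/2$ until the next stop. The state cannot leave the cell, so that stop is at $q$.

If $Q(t_0+1)\ge q$, then (14) holds at once. Otherwise a packet was served from some queue $j$ that had no arrivals. The state is now in a cell of side $M'$ with corner $q-M'e_j$, and $\psi(X)\le M'+C\eta M$. If the next stop comes before the state leaves this cell, it is at $q-M'e_j$.

Suppose instead that the state leaves the cell first, at time $t_1$. Some coordinate of $\tilde X$ has then reached $M'$. By (13), this forces $t_1-t_0\le C\eta M$, so only $C\eta M$ packets arrived in the meantime. For small $\eta$, the overflowing coordinate must therefore be $j$. Hence (14) holds at time $t_1$, and Step 2 is proved.

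*Step 3: Each stop has a fixed chance of lowering queue $i$.*

Consider a stop in state $q$ with $q_i>0$ and $M(q)\ge M/2$. Call it *successful* if queue $i$ is at most $q_i-M/4$ at the next stop. Let $M'=M(q-e_i)$, which is at least $M/4$.

Fix an integer $y$, and let $M$ be large. With probability at least $p^y/N$, queue $i$ is chosen, and for $y$ slots there are no arrivals and its link is usable. The residue is then $ke_i$, with $0<k\le M'-y$.

By (13), the state can leave this cell before the next stop only if a subsequent partial sum of $\mu-\kappa$ reaches $y-B$. By Lemma 5, this has probability at most $1/2$ for a suitable fixed $y$. If the state does not leave the cell, it reaches the corner almost surely. So the stop is successful with conditional probability at least $p_1=p^y/(2N)$.

*Step 4: The drift over a frame.*

Suppose that $Q_i(0)>mT$, so that queue $i$ stays nonempty. Let $n=\lfloor\nu/C_1\rfloor-1$, and let $S$ count the successes among the first $n$ stops. On $\mathcal G$, the first $n+1$ stops lie in the frame. Step 3 and the strong Markov property give $\mathbb E[S;\mathcal G]\ge np_1-o(1)$.

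On $\mathcal G$, the arrivals to queue $i$ before the first stop and after the last one total at most $C_2M$, with $C_2$ independent of $\nu$. By Step 2,

$$Q_i(T)-Q_i(0)\le C_2M-SM/4\quad\text{on }\mathcal G.$$

Hölder's inequality gives $\mathbb E[A_i[0,T);\mathcal G^c]=o(M)$. Choose $\nu$ so that $np_1/4\ge C_2+2$. Then, for large $M$,

$$\mathbb E[Q_i(T)-Q_i(0)]\le-M=-T/\nu.$$

We have $M\le C\ell(|Q|)$. If $C_*$ is large and flow $i$ is long, then $M$ is large and $Q_i>mT$. Thus MMW guarantees excess rate $1/\nu$, and Proposition 1 applies. Statement 1 follows from (3) and a Chernoff bound for $W_i$. Statement 2 follows from (2) and (3). ∎

## VIII. Concluding Remarks

For i.i.d. bursts satisfying our assumptions, protection from heavy tails requires neither labels nor learning, and it costs no throughput. One policy keeps all light flows light and gives every flow its optimal tail coefficient, in multi-hop networks with time-varying channels. It also attains the constant of Theorem 4 for every heavy flow to which that theorem applies. In single-hop networks, the tail coefficients can be achieved from queue lengths alone, provided that the policy is allowed to be non-monotone.

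These results are asymptotic. The window and the modulus grow very slowly, so the constants can be enormous near the boundary of the capacity region. We have not identified the best decay exponent for a light flow. We also do not know whether a blind policy that uses only queue lengths can remove the factor $\log b$ from Theorem 6.

## Appendix: Technical Lemmas

**Lemma 5.** *Let $\mu(t)$ be martingale differences with $|\mu(t)|\le C(1+|A(t)|)$, and put $\Sigma_n=\sum_{0\le t<n}\mu(t)$. The following hold uniformly over such sequences.*

*(a) $\max_{k\le n}|\Sigma_k|/n\to0$ in probability.*

*(b) For every $\kappa>0$, $\mathbb P\{\sup_n(\Sigma_n-\kappa n)\ge y\}\to0$ as $y\to\infty$.*

*Proof:* Put $p=1+\gamma\le2$. The inequalities of Burkholder and Doob give

$$\mathbb E\max_{k\le n}|\Sigma_k|^p\le C\,\mathbb E\Big(\sum_{t<n}\mu(t)^2\Big)^{p/2}\le C\sum_{t<n}\mathbb E|\mu(t)|^p\le Cn.$$

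This proves (a). Splitting time into dyadic blocks bounds the probability in (b) by $C\sum_{k\ge0}2^k(y+\kappa2^k)^{-p}$, which tends to zero. ∎

**Lemma 6.** *Let $I_i\in\mathcal{IR}$ and $a,\rho>0$. For $u\ge1$, put $B_u=\{A_i(-u)>a(b+\rho u)\}$. Then*

$$\sum_u\mathbb P\{B_u\}\le I_i(ab)/(a\rho).$$

*If events $H_b$ satisfy $\inf_u\mathbb P\{H_b\mid B_u\}\to1$ as $b\to\infty$, then*

$$\mathbb P\Big\{H_b\cap\bigcup_uB_u\Big\}\gtrsim I_i(ab)/(a\rho).$$

*Proof:* Comparison with an integral places $s_b=\sum_u\mathbb P\{B_u\}$ between $I_i(ab+a\rho)/(a\rho)$ and $I_i(ab)/(a\rho)$. These bounds are asymptotically equivalent and tend to zero. The events $B_u$ are independent, so Bonferroni's inequality bounds the last probability below by $(1-o(1))s_b-s_b^2$. ∎

*Proof of Proposition 1:* We begin with stability. Let $p=1+\gamma$ and $V=\sum_iQ_i^p$. For $x\ge0$ and real $y$,

$$|x+y|^p\le x^p+px^\gamma y+2|y|^p.$$

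Over a frame, $\mathbb E|Q_i(T)-Q_i(0)|^p\le CT^p$. The mean increment is at most $-\delta T$ for a long flow, and at most $\lambda_iT$ for any flow. Since the largest flow is long when $|Q|$ is large,

$$\mathbb E[V(T)-V(0)]\le-cT|Q|^\gamma+CT\ell(|Q|)^\gamma.$$

Also, $\mathbb E\sum_{t<T}|Q(t)|^\gamma\le T(|Q|+|\lambda|T)^\gamma$. As $T\le C_*\ell(|Q|)$, we obtain, from every state,

$$\mathbb E[V(T)-V(0)]\le-c\,\mathbb E\sum_{t<T}|Q(t)|^\gamma+C.$$

Sum this over $n$ consecutive frames, starting from the empty state. They cover at least $n$ slots, so $n^{-1}\sum_{t<n}\mathbb E|Q(t)|^\gamma\le C$. The level sets of $|Q|$ are finite, and hence the chain is positive recurrent. Fatou's lemma gives $\mathbb E|Q|^\gamma<\infty$ in steady state.

The lower bound in (3) holds because at most $m$ packets are delivered per slot. For the upper bound, put

$$Z_i=\big(Q_i(0)-W_i(\lambda_i+\delta')\big)^+.$$

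Almost surely there is a last time $-u\le0$ at which flow $i$ is not long, since the empty state recurs. For fixed $u\ge0$, let $E_u$ be the event that this time is $-u$ and that $Z_i>b$. Write $S[-u,0)$ for the number of packets of flow $i$ delivered in $[-u,0)$. On $E_u$,

$$Q_i(-u)+(\lambda_i+\delta')u-S[-u,0)>b.\tag{15}$$

Let $n=b+u$, with $b$ large. By Markov's inequality, the event

$$H=\{|Q(t)|\le e^n\text{ for }-u\le t\le0\}$$

fails with probability at most $Cne^{-\gamma n}$. On $E_u\cap H$, we have $Q_i(-u)\le C\log n$. In particular, $E_0\cap H$ is empty.

For $u\ge1$, run consecutive frames from time $-u+1$. Halt as soon as a frame would begin at a time $\ge0$, or with $|Q|>e^n$, or with flow $i$ not long. Let the $k$th frame have length $T_k\le C\log n$, and suppose it delivers $S_k$ packets of flow $i$. With $\delta''=(\delta+\delta')/2$, define

$$Y_k=(\lambda_i+\delta'')T_k-S_k.$$

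Then $|Y_k|\le CT_k$, and the conditional mean of $Y_k$ is at most $-(\delta-\delta'')T_k$.

Take $\theta=c/\log n$, with $c$ small. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that $e^{\theta Y_k}$ has conditional mean at most one. Therefore $\mathbb E\exp(\theta\sum_kY_k)\le1$.

On $E_u\cap H$, the frames cover $[-u+1,0)$ and overshoot by at most $C\log n$ slots. By (15),

$$\sum_kY_k\ge b+(\delta''-\delta')u-C\log n\ge cn.$$

Consequently,

$$\mathbb P\{E_u\}\le Cne^{-\gamma n}+e^{-cn/\log n}.$$

Summing over $u$ proves (3). All moments of $Z_i$ are finite, so (4) follows from (1). ∎

## References

[1] K. Jagannathan, M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Queue length asymptotics for generalized max-weight scheduling in the presence of heavy-tailed traffic," arXiv:1007.4286, 2010.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

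[3] K. Jagannathan, M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Throughput optimal scheduling over time-varying channels in the presence of heavy-tailed traffic," *IEEE Trans. Information Theory*, vol. 60, 2014.

[4] J. Nair, K. Jagannathan, and A. Wierman, "When heavy-tailed and light-tailed flows compete: The response time tail under generalized max-weight scheduling," *IEEE/ACM Trans. Networking*, vol. 24, 2016.

[5] M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Max-weight scheduling in queueing networks with heavy-tailed traffic," *IEEE/ACM Trans. Networking*, vol. 22, 2014.

[6] M. Markakis, E. Modiano, and J. N. Tsitsiklis, "Delay stability of back-pressure policies in the presence of heavy-tailed traffic," *IEEE/ACM Trans. Networking*, vol. 24, 2016.

[7] A. Sharifnassab and J. N. Tsitsiklis, "Jumping fluid models and delay stability of max-weight dynamics under heavy-tailed traffic," arXiv:2111.07420, 2021.

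[8] S. Borst, M. Mandjes, and M. van Uitert, "Generalized processor sharing with light-tailed and heavy-tailed input," *IEEE/ACM Trans. Networking*, vol. 11, 2003.

[9] S.-C. Lin, P. Wang, I. F. Akyildiz, and M. Luo, "Throughput-optimal LIFO policy for bounded delay in the presence of heavy-tailed traffic," *Proc. IEEE GLOBECOM*, 2016.

[10] S. Xia, P. Wang, and H. M. Kwon, "Utility-optimal wireless routing in the presence of heavy tails," *IEEE Trans. Vehicular Technology*, vol. 68, 2019.

[11] T. Bonald and A. Proutière, "Insensitive bandwidth sharing in data networks," *Queueing Systems*, vol. 44, 2003.

[12] D. Shah, N. S. Walton, and Y. Zhong, "Optimal queue-size scaling in switched networks," *Ann. Applied Probability*, vol. 24, 2014.

[13] A. Wierman and B. Zwart, "Is tail-optimal scheduling possible?" *Operations Research*, vol. 60, 2012.

[14] M. J. Neely, E. Modiano, and C.-P. Li, "Fairness and optimal stochastic control for heterogeneous networks," *IEEE/ACM Trans. Networking*, vol. 16, 2008.

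[15] D. Shah, J. N. Tsitsiklis, and Y. Zhong, "Qualitative properties of α-weighted scheduling policies," arXiv:1003.5979, 2010.

[16] R. Agrawal, A. M. Makowski, and P. Nain, "On a reduced load equivalence for fluid queues under subexponentiality," *Queueing Systems*, vol. 33, 1999.

[17] F. Baccelli and S. Foss, "Moments and tails in monotone-separable stochastic networks," *Ann. Applied Probability*, vol. 14, 2004.

[18] D. B. H. Cline, "Intermediate regular and Π variation," *Proc. London Mathematical Society*, vol. 68, 1994.

[19] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Mathematical Statistics*, vol. 27, 1956.

[20] N. Veraverbeke, "Asymptotic behaviour of Wiener–Hopf factors of a random walk," *Stochastic Processes and their Applications*, vol. 5, 1977.
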